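\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Gs}{\Gamma^{\mathrm s}}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\PoS}{PoS}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Exact Worst-Case Price of Stability\\ of Vehicle Games with Asymmetric Interactions}
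\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the social cost of the best equilibrium in the multi-vehicle games of Hu, Wang, Zhang and Di, where vehicles use own-state feedback and weigh their pairwise conflicts through a possibly asymmetric matrix. For every nonzero matrix with symmetric zero pattern, we determine the worst-case price of stability over the games that have nonnegative costs, compact policy sets and a Nash equilibrium. For pure, mixed and correlated equilibria, it is the supremum of an explicit gain over the walks in the interaction graph. It is finite if and only if the matrix satisfies the Kolmogorov cyclic condition, so an arbitrarily small asymmetry among three vehicles can raise it from $2$ to infinity. We also determine the effect of two remedies. For pure equilibria up to a factor $\rho$, each step of the walk is discounted by $\rho$. For coarse correlated equilibria, no two steps may start at the same vehicle, and the value is always finite. All lower bounds hold in deterministic lane-changing games. Unbounded inefficiency of pure equilibria also occurs for three vehicles with identical quadratic control costs on a ring road.
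\end{abstract}

\section{Introduction}\label{sec:intro}

If self-interested vehicles share the cost of their conflicts almost equally, must some equilibrium be almost as efficient as it is under equal sharing? The two parties to a near miss seldom value it identically. A car fears a truck more than the truck fears the car, and a driver may react differently to the vehicles ahead and behind. It is therefore important to know which efficiency guarantees survive small asymmetries.

Hu, Wang, Zhang and Di \cite{HWZD} give a model in which the question is precise. Each autonomous vehicle (AV) controls its own state, and vehicle $i$ pays for its proximity to vehicle $j$ with a weight $\lambda_{ij}$. When the matrix $\Lambda=(\lambda_{ij})$ is symmetric, they prove that the price of stability is at most $2$: some Nash equilibrium (NE) costs at most twice the social optimum. When $p_i\lambda_{ij}=p_j\lambda_{ji}$ for some positive vector $p$, which is equivalent to the Kolmogorov cyclic condition, they obtain the bound $2\max_ip_i/\min_ip_i$. They suggest on this basis that limiting asymmetry can improve worst-case efficiency.

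\paragraph{Challenges in bounding the efficiency loss.}
The Kolmogorov condition fails for generic weights as soon as the interaction graph has a cycle. In that case \cite{HWZD} bounds the social cost of the minimizer of an $\alpha$-potential, which is an equilibrium only up to an additive error $\alpha$. Vehicles may still gain by leaving this profile, and each such move may raise the potential. Nothing in the $\alpha$-potential inequality controls the accumulated effect of many moves.

\paragraph{Our work.}
We regard the worst-case price of stability as a function of $\Lambda$ and compute it. Costs are nonnegative, policy sets are compact, and $\lambda_{ij}>0$ exactly when $\lambda_{ji}>0$. The worst case is taken only over games that have an NE, so an infinite value is never caused by nonexistence.

The formulas come from a simple mechanism. To avoid one unit of cost, vehicle $i$ will accept a conflict with $j$ that costs $i$ slightly less than one unit. That conflict costs $j$ about $\lambda_{ji}/\lambda_{ij}$, and $j$ may pass it on in the same way. Every walk in the interaction graph thus has a \emph{gain}. Our results are the following.

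\begin{itemize}[wide]
\item For pure equilibria up to a factor $\rho\ge1$, the worst-case price of stability is the supremum of the gains discounted by $\rho$ per step, or $1$ if that is larger (Theorem~\ref{thm:formula}). When it is finite, it is guaranteed by minimizing one explicit potential, whose coefficients take $O(N^3)$ operations to compute (Propositions~\ref{prop:potential} and~\ref{prop:complexity}).

\item For exact pure, mixed and correlated equilibria, the worst-case price of stability is finite if and only if the Kolmogorov condition holds (Theorem~\ref{thm:dichotomy}). Every matrix that violates the condition, however slightly, admits lane-changing games with unique equilibrium trajectories and arbitrarily large inefficiency.

\item For coarse correlated equilibria, the value is the largest gain of a walk in which no vehicle passes on a cost twice (Theorem~\ref{thm:cce}). It is finite, and continuous in the positive entries of $\Lambda$. A coordinator can therefore guarantee bounded inefficiency if vehicles commit before seeing their assigned policies. Outside the Kolmogorov class, it cannot do so if they decide afterwards.

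\item The unbounded loss does not require specially designed running costs. For three vehicles on a ring road, with quadratic control costs and the kernel $(1+\text{distance}^2)^{-1}$, we find the best pure NE explicitly for large rings and suitable horizons. Its inefficiency is unbounded for arbitrarily small cyclic asymmetry (Theorem~\ref{thm:ring}). With a steeper kernel, every pure NE has social cost above $1/40$, although $\alpha$ and the optimal cost are both arbitrarily small (Theorem~\ref{thm:additive}).
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} describes the games and the equilibrium notions. Section~\ref{sec:main} states the general results. Section~\ref{sec:ring} treats the ring road. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:end} lists open questions.

\section{Related work}\label{sec:lit}

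\subsection{Asymmetric pairwise interactions}

Potential games \cite{MS} and their extension to $\alpha$-potential dynamic games \cite{GLZ} reduce equilibrium problems to optimization. Recent work on $\alpha$-potentials addresses learning \cite{PZ} and large-population limits \cite{GWZ}. The closest results to ours are the upper bounds in \cite[Proposition~4.7 and Corollary~4.8]{HWZD}. We show that the former is exact for every Kolmogorov matrix with a connected interaction graph, and that no finite bound for exact equilibria exists outside the Kolmogorov class.

The same cyclic condition is familiar from static games. Anshelevich and Sekar \cite{AS} use it to construct a potential for coordination games with unequal rewards. Kleer and Sch\"afer \cite{KS}, following the cost-sharing characterization of Gopalakrishnan, Marden and Wierman \cite{GMW}, show that a generalized form of it characterizes convergence of best responses in clustering games. These characterizations concern existence and convergence. Efficiency behaves differently in the payoff-maximization games of \cite{KS}: the price of anarchy is bounded in terms of the graph density and the largest ratio of reciprocal weights, whether or not the cyclic condition holds.

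Among cost-minimization models, discrete preference games with symmetric interactions have worst-case price of stability $2$ \cite{CKO}. Quadratic opinion games have inefficiency at most $9/8$ on undirected networks and unbounded inefficiency over the class of directed networks \cite{BKO}. We instead fix an arbitrary matrix and determine the worst case for that matrix.

\subsection{Methods for the price of stability}

Comparing a potential with the social cost is the method of Anshelevich et al.\ \cite{ADKTWR}. Its extension to multiplicative approximate equilibria appears in Chen and Roughgarden \cite{CR} and Christodoulou et al.\ \cite{CGGS}. Proposition~\ref{prop:potential} uses that method. Our contribution there is a choice of coefficients that is optimal for every $\Lambda$ and $\rho$.

Lower bounds based on iterated dominance and geometrically growing costs are used in \cite{CGGS}, with a growing number of players. Our cycle construction reuses a fixed set of vehicles, and unravels like the traveler's dilemma \cite{Basu}. The bound for coarse correlated equilibria combines the duality approach of Hart and Schmeidler \cite{HS} with improvement paths on which each player moves at most once. Such paths are used for other purposes in \cite{AS}. Finally, the ring-road examples use the fact that nonreciprocal forces do not conserve momentum, a well-known effect in physics \cite{Ivlev}.

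\section{Methodology}\label{sec:model}

\subsection{Problem setup}

We use the model of \cite{HWZD}. Vehicle $i\in[N]=\{1,\dots,N\}$ has a compact action set $A_i$ and a set $\Pi_i$ of continuous policies $\phi_i:[0,T]\times\R^d\to A_i$ that are locally Lipschitz in space. Its state solves
\[
\dd X_{i,t}=b_i\big(X_{i,t},\phi_i(t,X_{i,t})\big)\dd t+\sigma_i\big(X_{i,t},\phi_i(t,X_{i,t})\big)\dd W_t,\qquad X_{i,0}=\xi_i,
\]
with Lipschitz coefficients and a Brownian motion $W$. For $\phi\in\Pi=\prod_i\Pi_i$, its cost is
\begin{equation}\label{eq:cost}
J_i(\phi)=C_i(\phi_i)+\sum_{j\ne i}\lambda_{ij}\cK_{ij}(\phi_i,\phi_j),
\end{equation}
where $\lambda_{ij}\ge0$ and
\[
C_i=\E\Big[\int_0^Tf_i\big(X_{i,t},\phi_i(t,X_{i,t})\big)\dd t+g_i(X_{i,T})\Big],\qquad
\cK_{ij}=\E\int_0^TK(X_{i,t}-X_{j,t})\dd t.
\]
The functions $f_i,g_i$ are continuous with at most quadratic growth. The kernel $K$ is bounded, continuous and even, so $\cK_{ij}=\cK_{ji}$. The social cost is
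\[
\SC=\sum_iJ_i=\sum_iC_i+\sum_{i<j}(\lambda_{ij}+\lambda_{ji})\cK_{ij},\qquad \SC^{\rm opt}=\inf_\Pi\SC.
\]
Every game below satisfies the hypotheses of the efficiency results in \cite{HWZD}.

\begin{assumption}\label{ass:game}
Each $\Pi_i$ is compact for locally uniform convergence, the functionals $C_i$ and $\cK_{ij}$ are nonnegative, and $\SC^{\rm opt}>0$.
\end{assumption}

Under this assumption, $C_i$ and $\cK_{ij}$ are continuous on the compact metrizable space $\Pi$ \cite[proof of Theorem~4.3]{HWZD}. Our upper bounds use no other property of the dynamics. We extend all costs to probability measures on $\Pi$ by taking expectations.

\begin{definition}\label{def:eq}
Let $\rho\ge1$. A profile $\phi\in\Pi$ is a \emph{$\rho$-NE} if $J_i(\phi)\le\rho J_i(\phi_i',\phi_{-i})$ for all $i$ and all $\phi_i'\in\Pi_i$. An \emph{NE} is a $1$-NE.

A probability measure $\mu$ on $\Pi$ is a \emph{correlated equilibrium} (CE) \cite{Aumann} if
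\[
\int J_i(\phi)\dd\mu\le\int J_i\big(F(\phi_i),\phi_{-i}\big)\dd\mu
\]
for all $i$ and all Borel maps $F:\Pi_i\to\Pi_i$. It is a \emph{coarse correlated equilibrium} (CCE) \cite{MV} if this holds for all constant maps $F$.
\end{definition}

The approximation factor $\rho$ is multiplicative. In the terminology of \cite[Section~5.1.3]{HWZD}, a $\rho$-NE has relative exploitability at most $1-1/\rho$. For the correlated notions, a coordinator draws a profile from $\mu$ before departure. In a CE, each vehicle is willing to comply after seeing its own policy. In a CCE, it is willing to commit before seeing it.

\begin{definition}\label{def:pos}
For a game $\mathsf G$, let $\PoS_\rho(\mathsf G)$, $\PoS_{\rm CE}(\mathsf G)$ and $\PoS_{\rm CCE}(\mathsf G)$ be the infimum of $\SC/\SC^{\rm opt}$ over its $\rho$-NEs, CEs and CCEs, respectively. Let $\PoS_\rho(\Lambda)$, $\PoS_{\rm CE}(\Lambda)$ and $\PoS_{\rm CCE}(\Lambda)$ be the suprema of these quantities over all games with matrix $\Lambda$ that satisfy Assumption~\ref{ass:game} and have an NE.
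\end{definition}

We have $\PoS_{\rm CCE}\le\PoS_{\rm CE}\le\PoS_1$, and the value for mixed Nash equilibria lies between the last two.

\begin{assumption}\label{ass:mutual}
For $i\ne j$, $\lambda_{ij}>0$ if and only if $\lambda_{ji}>0$. In this case we write $i\sim j$. At least one such pair exists.
\end{assumption}

We impose Assumption~\ref{ass:mutual} throughout. If instead $\lambda_{ij}=0<\lambda_{ji}$ for some pair, all three worst-case values are infinite (Remark~\ref{rem:onesided}).

\subsection{Specialization to lane changing}

Our general lower bounds use a small subclass of these games. Fix any bounded, even, Lipschitz function $K_0:\R^2\to[0,\infty)$ such that $K_0(0,0)>0$ and $K_0(0,y)\to0$ as $|y|\to\infty$. An example is $(1+x^2+y^2)^{-1}$.

In a \emph{lane-changing game}, a vehicle has longitudinal position $x$, lateral position $y$ and lateral velocity $v$. It travels at unit speed and controls its lateral acceleration:
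\[
\dot x=1,\qquad \dot y=v,\qquad \dot v=\phi_i(t,x,y,v),\qquad (x,y,v)(0)=0.
\]
The set $\Pi_i$ consists of all $1$-Lipschitz maps $[0,T]\times\R^3\to[-1,1]$. The kernel is $K(x,y,v)=K_0(x,y)$, and $g_i=0$. Given $\Lambda$, we are free to choose only the horizon and the running costs $f_i$, which are nonnegative and Lipschitz.

\section{Main Results}\label{sec:main}

\subsection{Walk gains and the optimal potential}

For $i\sim j$, set $\theta_{ij}=\lambda_{ji}/\lambda_{ij}$. A \emph{walk} of length $|\omega|=k\ge1$ is a sequence $\omega=(i_1,\dots,i_{k+1})$ with $i_t\sim i_{t+1}$ for all $t$. Its \emph{gain} is
\begin{equation}\label{eq:gain}
G(\omega)=\theta_{i_1i_2}\cdots\theta_{i_{k-1}i_k}\,\big(1+\theta_{i_ki_{k+1}}\big).
\end{equation}
The last factor counts the cost of the final conflict to both parties. We call $\omega$ \emph{simple} if $i_1,\dots,i_k$ are distinct. The last vertex of a simple walk may repeat an earlier one. Define
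\begin{equation}\label{eq:Gamma}
p_i^\rho=\max\Big\{1,\ \sup_{\omega:\,i_1=i}\rho^{-|\omega|}G(\omega)\Big\},\qquad
\Gamma_\rho=\max_ip_i^\rho,\qquad
\Gs=\max_{\omega\text{ simple}}G(\omega).
\end{equation}

A \emph{cycle} is a simple walk with $i_{k+1}=i_1$; length two is allowed. Let
\[
\rho^\star=\max_{\text{cycles}}\big(\theta_{i_1i_2}\theta_{i_2i_3}\cdots\theta_{i_ki_1}\big)^{1/k}.
\]
Reversing a cycle inverts its product, so $\rho^\star\ge1$. The equality $\rho^\star=1$ is the \emph{Kolmogorov cyclic condition}. It holds if and only if
\begin{equation}\label{eq:balance}
p_i\lambda_{ij}=p_j\lambda_{ji}\quad\text{for all }i\ne j
\end{equation}
for some $p\in(0,\infty)^N$; see \cite[Theorem~4.5]{HWZD}.

\begin{prop}\label{prop:potential}
Let $\rho\ge1$. Then $\Gamma_\rho<\infty$ if and only if $\rho\ge\rho^\star$. In that case the suprema in \eqref{eq:Gamma} may be restricted to simple walks. Moreover, in every game satisfying Assumption~\ref{ass:game}, the function
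\[
\Psi^\rho=\sum_ip_i^\rho C_i+\sum_{i<j}w_{ij}\cK_{ij},\qquad
w_{ij}=\max\big\{\lambda_{ij}+\lambda_{ji},\ p_i^\rho\lambda_{ij},\ p_j^\rho\lambda_{ji}\big\},
\]
then has a minimizer, and each minimizer is a $\rho$-NE of social cost at most $\Gamma_\rho\SC^{\rm opt}$.
\end{prop}

No other way of selecting a $\rho$-NE has a better worst-case guarantee.

\begin{theorem}[Exact price of stability]\label{thm:formula}
For every $\Lambda$ satisfying Assumption~\ref{ass:mutual} and every $\rho\ge1$,
\[
\PoS_\rho(\Lambda)=\Gamma_\rho\in[1,\infty].
\]
The value is unchanged if the supremum is restricted to lane-changing games.
\end{theorem}

For example, $\PoS_\rho(\Lambda)=\max\{1,2/\rho\}$ for every symmetric $\Lambda$.

\subsection{Exact equilibria and the Kolmogorov condition}

At $\rho=1$, the formula also holds for correlated equilibria and gives a dichotomy.

\begin{theorem}\label{thm:dichotomy}
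Under Assumption~\ref{ass:mutual}, $\PoS_1(\Lambda)=\PoS_{\rm CE}(\Lambda)=\Gamma_1$. More precisely:
\begin{enumerate}[(i)]
\item If \eqref{eq:balance} holds for some positive $p$, then
\begin{equation}\label{eq:kolm}
\Gamma_1=\Gs=\max_S\Big[\max_{i\in S}p_i\cdot\max_{j,l\in S:\ j\sim l}\Big(\frac1{p_j}+\frac1{p_l}\Big)\Big],
\end{equation}
where $S$ ranges over the connected components that contain an edge.
\item Otherwise $\Gamma_1=\infty$. For every $B$, there is a lane-changing game with matrix $\Lambda$ and an NE $\phi^*$ such that $\SC(\phi^*)>B\SC^{\rm opt}$ and every CE almost surely generates the same trajectories as $\phi^*$.
\end{enumerate}
\end{theorem}

For a connected graph, \eqref{eq:kolm} equals the upper bound of \cite[Proposition~4.7]{HWZD}.

\begin{remark}[Rank-one interactions]
The nine-vehicle experiment in \cite[Section~5.1.3]{HWZD} has $\lambda_{ij}=\gamma_i\tau_j$ and $p_i=\tau_i/\gamma_i$. For the values listed there, \eqref{eq:kolm} is $(10/0.095)(4.470+4.706)\approx966$. That experiment then perturbs the entries by independent Gaussian factors, keeping them positive. Almost surely the perturbed matrix falls under (ii), however small the perturbation. Both statements concern the worst game for the matrix, and not the particular costs used in the experiment.
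\end{remark}

\subsection{Social efficiency under prior commitment}

The loss in Theorem~\ref{thm:dichotomy}(ii) comes from passing a cost around a cycle many times. Prior commitment limits each vehicle to one such step.

\begin{theorem}[Coarse correlated equilibria]\label{thm:cce}
Under Assumption~\ref{ass:mutual},
\[
\PoS_{\rm CCE}(\Lambda)=\Gs<\infty.
\]
Every game satisfying Assumption~\ref{ass:game}, whether or not it has an NE, has a CCE of social cost at most $\Gs\SC^{\rm opt}$. The constant cannot be improved for lane-changing games.
\end{theorem}

\begin{cor}[Bounded asymmetry]\label{cor:kappa}
If $\lambda_{ji}\le\kappa\lambda_{ij}$ for all $i\ne j$, where $\kappa\ge1$, then
\[
\PoS_\kappa(\Lambda)\le1+\kappa^{-1},\qquad \PoS_{\rm CCE}(\Lambda)\le\kappa^{N-1}(1+\kappa).
\]
For $N\ge3$, both bounds are attained by the matrix whose nonzero entries are $\lambda_{i,i+1}=1$ and $\lambda_{i+1,i}=\kappa$, with indices modulo $N$. For that matrix, $\PoS_\rho(\Lambda)=\infty$ whenever $1\le\rho<\kappa$.
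\end{cor}

Suppose, for instance, that reciprocal weights differ by a factor of at most $1.01$. Then some $1.01$-NE costs less than twice the optimum, for any number of vehicles. No smaller approximation factor allows a finite guarantee over this class of matrices.

\paragraph{Computational complexity.}
The two formulas differ in how hard they are to evaluate.

\begin{prop}\label{prop:complexity}
With $O(N^3)$ arithmetic operations and comparisons, one can decide whether $\Gamma_\rho<\infty$ and, if so, compute $p^\rho$. Computing $\Gs$ is NP-hard, even when all weights belong to $\{0,1,2\}$.
\end{prop}

\section{Ring-Road Examples}\label{sec:ring}

The lane-changing games above have running costs tailored to $\Lambda$. This section gives two analytical examples with a standard cost.

Three vehicles are equally spaced on a ring of length $L$. We take $d=1$, an $L$-periodic kernel, and
\[
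\dot x_i=\phi_i(t,x_i),\qquad x_i(0)=iL/3,\qquad f_i(x,a)=a^2,\qquad g_i=0.
\]
Positions are measured in a frame moving at a common desired speed, so $f_i$ penalizes deviations from that speed. Fix $\delta\in(0,1]$ and set
\[
\lambda_{i,i+1}=1,\qquad \lambda_{i,i-1}=1+\delta,
\]
with indices modulo $3$. Each vehicle thus minds its follower slightly more than its leader. The set $\Pi_i$ consists of all $V$-Lipschitz maps $[0,T]\times\R\to[-V,V]$, where $V=2/\delta$.

\subsection{Unbounded relative loss}

On a circle of radius $R$, the kernel $(1+\text{distance}^2)^{-1}$ with Euclidean distance takes the form
\begin{equation}\label{eq:chord}
K(z)=\big(1+4R^2\sin^2(z/2R)\big)^{-1},\qquad L=2\pi R.
\end{equation}

\begin{theorem}\label{thm:ring}
Fix $\delta\in(0,1]$ and $\tau>0$. Let $\mathsf G_R$ be the ring game with kernel \eqref{eq:chord} and horizon $T=\tau R^2$. For all sufficiently large $R$, it has an NE, and
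\[
\PoS_1(\mathsf G_R)=1+\frac{\delta^2R^2T^2}{4(2+\delta)(1+3R^2)^3}\ \xrightarrow[R\to\infty]{}\ 1+\frac{\delta^2\tau^2}{108(2+\delta)}.
\]
\end{theorem}

The limit is unbounded in $\tau$ for every fixed $\delta$. In the best equilibrium, each vehicle exceeds the desired speed in order to escape its follower. All three do so equally, and the gaps never change.

\subsection{A loss that does not vanish with $\alpha$}

By \cite[Proposition~4.2]{HWZD}, the ring game is an $\alpha$-potential game with $\alpha\le2\delta T\|K\|_\infty$. One might hope that the best NE costs at most a constant multiple of the optimum plus an error that vanishes with $\alpha$. This is also false.

\begin{theorem}\label{thm:additive}
Let $\delta\in(0,1]$, $\varepsilon\in(0,1/50]$, $T=1$ and $L=18$. There is a $C^1$ kernel with values in $[0,1]$, nonincreasing in the distance along the ring and depending on $\delta$ and $\varepsilon$, for which the ring game has an NE and
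\[
\alpha\le2\delta,\qquad 0<\SC^{\rm opt}\le9\varepsilon,\qquad \SC(\phi)>\frac1{40}\quad\text{for every NE }\phi.
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection*{Proof of Proposition~\ref{prop:potential}}

If $\rho<\rho^\star$, repeating a cycle that attains $\rho^\star$ gives $\Gamma_\rho=\infty$. Suppose $\rho\ge\rho^\star$. Every closed walk splits into cycles, so the product of $\theta_{ij}/\rho$ along it is at most one. If a walk of length $k$ has $i_s=i_t$ with $s<t\le k$, deleting the part between these visits does not decrease $\rho^{-|\omega|}G(\omega)$. Hence simple walks suffice, and $\Gamma_\rho<\infty$.

Write $p=p^\rho$ and let $i\sim j$. The walk $(i,j)$ gives $\rho p_i\ge1+\theta_{ij}$. Prepending $i$ to a walk from $j$ multiplies its gain by $\theta_{ij}$. Therefore $\rho p_i\ge\theta_{ij}p_j$, where the case $p_j=1$ follows from the previous inequality. Multiplying both inequalities by $\lambda_{ij}$, we obtain
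\[
p_i\lambda_{ij}\le w_{ij}\le\rho p_i\lambda_{ij}.
\]
Let $\Psi_i$ be the sum of the terms of $\Psi^\rho$ that involve vehicle $i$. By nonnegativity, $p_iJ_i\le\Psi_i\le\rho p_iJ_i$. A minimizer $\phi$ of $\Psi^\rho$ exists by compactness and continuity. For every $\phi_i'$,
\[
p_iJ_i(\phi)\le\Psi_i(\phi)\le\Psi_i(\phi_i',\phi_{-i})\le\rho p_iJ_i(\phi_i',\phi_{-i}),
\]
so $\phi$ is a $\rho$-NE. Finally, $1\le p_i\le\Gamma_\rho$ gives $\SC\le\Psi^\rho\le\Gamma_\rho\SC$. Thus $\SC(\phi)\le\min\Psi^\rho\le\Gamma_\rho\SC^{\rm opt}$. \qed

\subsection*{Constructions for the lower bounds}

A \emph{finite game with matrix $\Lambda$} has finite strategy sets $S_i$ and costs
\[
c_i(s_i)+\sum_{j\ne i}\lambda_{ij}c_{ij}(s_i,s_j),\qquad c_i\ge0,\qquad c_{ij}(s_i,s_j)=c_{ji}(s_j,s_i)\ge0.
\]
We call it \emph{dominance solvable} if iterated deletion of strategies that are strictly dominated by pure strategies leaves a single profile. That profile is then an NE and the only CE. In the next two lemmas, unspecified costs are zero and unspecified vehicles have one strategy.

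\begin{lemma}[Path game]\label{lem:path}
Let $\omega=(i_1,\dots,i_{k+1})$ be a simple walk, and let $0<q<1/\rho\le1$. There is a dominance solvable finite game with matrix $\Lambda$, and a profile $s^0$ with $\SC(s^0)=1$, such that every $\rho$-NE and every CCE has social cost at least $q^kG(\omega)$.
\end{lemma}

\begin{proof}
For $1\le t\le k$, vehicle $i_t$ chooses $s_t\in\{0,1\}$. Introduce the constants $s_0=1$ and $s_{k+1}=0$. Set
\[
\beta_1=1,\qquad \beta_{t+1}=q\theta_{i_ti_{t+1}}\beta_t,\qquad u_t=q\beta_t/\lambda_{i_ti_{t+1}}.
\]
Vehicle $i_1$ has private cost $1-s_1$. For each $t\le k$, add $u_ts_t(1-s_{t+1})$ to $c_{i_ti_{t+1}}$. Vehicle $i_t$ then pays
\begin{equation}\label{eq:pathcost}
\beta_t\big[s_{t-1}(1-s_t)+q\,s_t(1-s_{t+1})\big].
\end{equation}
If $i_t=i_{k+1}$, which forces $t\ne k$, it also pays a multiple of $s_k$.

Let $s^0$ be the profile with $s_1=\dots=s_k=0$. It has social cost $1$. Every profile with $s_k=1$ has social cost at least
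\[
(\lambda_{i_ki_{k+1}}+\lambda_{i_{k+1}i_k})u_k=q^kG(\omega).
\]

When $s_{t-1}=1$, changing $s_t$ from $0$ to $1$ saves vehicle $i_t$ at least $(1-q)\beta_t$. The game is therefore dominance solvable. In a CCE with $s_{t-1}=1$ almost surely, the constant deviation to $1$ saves at least $(1-q)\beta_t\,\mathbb P(s_t=0)$. By induction, $s_k=1$ almost surely in every CCE.

Finally, if a pure profile has $s_k=0$, choose $t\le k$ with $s_{t-1}=1$ and $s_t=0$. By \eqref{eq:pathcost}, vehicle $i_t$ can lower its total cost from $\beta_t$ to at most $q\beta_t<\beta_t/\rho$. Such a profile is not a $\rho$-NE.
\end{proof}

\begin{lemma}[Cycle game]\label{lem:cycle}
Let $1\le\rho<\rho^\star$ and $B>0$. There is a dominance solvable finite game with matrix $\Lambda$, and a profile $s^0$ with $\SC(s^0)>0$, such that every $\rho$-NE, and hence the unique CE, has social cost at least $B\SC(s^0)$.
\end{lemma}

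\begin{proof}
Relabel the vehicles so that $(1,\dots,\ell,1)$ is a cycle with $h=\prod_{i=1}^\ell\theta_{i,i+1}>\rho^\ell$. Vehicle indices are read modulo $\ell$. Cycles of length two have product one, so $\ell\ge3$. Choose $q$ with $h^{-1/\ell}<q<1/\rho$. Define $u_1=1$ and, for integers $t\ge2$,
\begin{equation}\label{eq:rec}
\lambda_{t,t+1}u_t=q\lambda_{t,t-1}u_{t-1}.
\end{equation}
Then $u_{t+\ell}=q^\ell h\,u_t$. Choose $m\ge2$ with $(q^\ell h)^{m-1}\ge B$. For $1\le i\le\ell$, put
\[
S_i=\{i,i+\ell,\dots,i+(m-1)\ell\},\qquad
c_{i,i+1}(s_i,s_{i+1})=\sum_{t\in S_i:\ s_{i+1}<t\le s_i}u_t.
\]
The profile $s^0=(1,\dots,\ell)$ has social cost $(\lambda_{\ell1}+\lambda_{1\ell})u_\ell$.

We delete the strategies $t=1,\dots,(m-1)\ell$ in this order. Suppose those below $t$ have been deleted, and let $t\in S_i$. Every remaining strategy of vehicle $i-1$ is at least $t+\ell-1$. Replacing $t$ by $t+\ell$ therefore lowers $c_{i-1,i}$ by $u_{t+\ell-1}$, and it raises $c_{i,i+1}$ by at most $u_{t+\ell}$. By \eqref{eq:rec} and $q<1$, this is a strict improvement for vehicle $i$. The game is dominance solvable.

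Now let $s$ be a $\rho$-NE, and let $s_i$ be the smallest of the distinct numbers $s_1,\dots,s_\ell$. Vehicle $i$ pays
\[
J=\lambda_{i,i-1}\sum_{t\in S_{i-1}:\ s_i<t\le s_{i-1}}u_t>0.
\]
If $s_{i-1}<m\ell$, it can deviate to $s_{i-1}+1\in S_i$, which makes $c_{i-1,i}$ vanish. Since $s_{i+1}>s_i$, its new cost is at most
\[
\lambda_{i,i+1}\sum_{t\in S_i:\ s_i<t\le s_{i-1}+1}u_t=qJ<J/\rho,
\]
where we applied \eqref{eq:rec} term by term. This is impossible, so $s_{i-1}=m\ell$ and $i=1$. Consequently
$\SC(s)\ge(\lambda_{\ell1}+\lambda_{1\ell})u_{m\ell}=(q^\ell h)^{m-1}\SC(s^0)$.
\end{proof}

The next lemma transfers both constructions to the road.

\begin{lemma}[Realization]\label{lem:real}
Fix $\rho\ge1$, a dominance solvable finite game with matrix $\Lambda\ne0$ in which some $c_{ij}$ is not identically zero, and a profile $s^0$ with $\SC(s^0)>0$. There are lane-changing games $\mathsf G_n$ with matrix $\Lambda$, satisfying Assumption~\ref{ass:game}, with the following properties.
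\begin{enumerate}[(a)]
\item For large $n$, $\mathsf G_n$ has an NE, and every CE almost surely generates the trajectories of this NE.
\item Let $\mathrm X$ be one of the notions $\rho$-NE, CE or CCE. If every $\mathrm X$-equilibrium of the finite game has social cost at least $b\SC(s^0)$, then $\liminf_n\PoS_{\mathrm X}(\mathsf G_n)\ge b$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: routes.}
We construct a lateral trajectory $y_{i,s}$, called a route, for each $i$ and $s\in S_i$. The horizon consists of stages, each preceded by a transition. There is one stage for each $(i,s,j,s')$ with $i<j$ and $c_{ij}(s,s')>0$. It lasts $\tau_nc_{ij}(s,s')/K_0(0,0)$, with $\tau_n$ chosen below. During this stage all routes are constant, $y_{i,s}=y_{j,s'}$, and every other pair of routes is at distance at least $n$.

Each transition lasts $H\ge1$. At time $t$ into a transition, a route is at
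\[
y^{\rm old}+(y^{\rm new}-y^{\rm old})\chi(t/H),\qquad \chi(0)=0.
\]
In the first transition, $y^{\rm old}=0$ and $\chi'(u)=12u(1-u)^2$. In the others, $\chi'(u)=30u^2(1-u)^2$. In both cases $\chi(1)=1$, and the routes are $C^2$. Take $H$ so large that each $\ddot y_{i,s}$ is $1$-Lipschitz and bounded by $1$. We identify $s$ with the admissible policy $\phi_i(t,\cdot)=\ddot y_{i,s}(t)$.

Set $\tau_n=nH$. The transitions contribute $O(H)$ to each $\cK_{ij}$, and $\sup_{|y|\ge n}K_0(0,y)\to0$. Hence
\begin{equation}\label{eq:conv}
\tau_n^{-1}\cK_{ij}(s,s')\to c_{ij}(s,s').
\end{equation}

Write $z_{i,s}=(y_{i,s},\dot y_{i,s})$. Two routes of the same vehicle have different positions in every stage. Inside a transition, they have equal velocities only if their displacements are equal, and then their positions differ. Their initial accelerations differ as well. Thus there is $\eta>0$, depending on $n$, such that
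\begin{equation}\label{eq:sep}
|z_{i,s}(t)-z_{i,s'}(t)|\ge2\eta t\qquad(s\ne s',\ 0\le t\le T).
\end{equation}

\emph{Step 2: rounding a trajectory to a route.}
Let $z=(y,v)$ be generated by an arbitrary $\phi_i\in\Pi_i$. It starts at $0$ and is $L_0$-Lipschitz, where $L_0=T+1$. Put
\[
D(t)=\min_s|z(t)-z_{i,s}(t)|,\qquad \Delta_i=\int_0^TD(t)\dd t.
\]
We claim that
\begin{equation}\label{eq:round}
\min_s\int_0^T|z-z_{i,s}|\dd t\le\big(1+4L_0^2/\eta^2\big)\Delta_i.
\end{equation}
Let $t_0$ be the largest $t\in[0,T]$ with $D(t)\ge\eta t$. By \eqref{eq:sep}, the sets $\{t:|z(t)-z_{i,s}(t)|<\eta t\}$ are disjoint. They are relatively open and cover $(t_0,T]$. By connectedness, a single $s$ satisfies $|z-z_{i,s}|=D$ on that interval; if $t_0=T$, take any $s$. On the remaining interval, $\int_0^{t_0}|z-z_{i,s}|\dd t\le L_0t_0^2$. Since $D$ is $2L_0$-Lipschitz and $D(0)=0$,
\[
\int_0^{t_0}D\dd t\ge\frac{D(t_0)^2}{4L_0}\ge\frac{\eta^2t_0^2}{4L_0}.
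\]
This proves \eqref{eq:round}. Let $\pi_i(\phi_i)$ be the first minimizing index in \eqref{eq:round}, and put $\pi=(\pi_i)_i$. This map is Borel, because trajectories depend continuously on policies.

\emph{Step 3: running costs.}
Extend the curves $z_{i,s}$ by constants outside $[0,T]$. Using small bumps around the distinct points $(T/2,z_{i,s}(T/2))$, choose a bounded Lipschitz function $Q_i\ge0$ with $\int_0^TQ_i(t,z_{i,s}(t))\dd t=\tau_nc_i(s)$ for all $s$. Define
\[
f_i(x,z,a)=Q_i(x,z)+M\min_s|z-z_{i,s}(x)|.
\]
Recall that $x=t$ along every trajectory. By \eqref{eq:conv}, the costs $J_i(s)/\tau_n$ at profiles of routes converge to the costs of the finite game. In particular,
\begin{equation}\label{eq:opt}
\limsup_n\tau_n^{-1}\SC^{\rm opt}(\mathsf G_n)\le\SC(s^0).
\end{equation}
The optimum is attained. It is positive because all vehicles start together and $K_0(0,0)>0$.

By \eqref{eq:round} and the Lipschitz continuity of $Q_i$ and $K_0$, there is $C\ge1$, depending on $n$ but not on $M$, such that for all $i$, $\phi$ and $s\in S_i$,
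\begin{align}
\big|J_i(\phi)-M\Delta_i-J_i(\pi(\phi))\big|&\le C\sum_j\Delta_j,\label{eq:a}\\
J_i(\phi)-J_i\big(\pi_i(\phi_i),\phi_{-i}\big)&\ge(M-C)\Delta_i,\label{eq:b}\\
J_i(s,\phi_{-i})&\le C.\label{eq:c}
\end{align}
Take $M=(n+1)C^2$. This defines $\mathsf G_n$.

\emph{Step 4: equilibria.}
Dominance solvability involves finitely many strict inequalities. For large $n$, the restriction of $\mathsf G_n$ to routes is therefore dominance solvable, with the same surviving profile $s^*$ as the finite game. By \eqref{eq:b}, $s^*$ is an NE of $\mathsf G_n$. In a CE, the deviation $F=\pi_i$ and \eqref{eq:b} force $\Delta_i=0$ almost surely. All vehicles then follow routes, and the law of $\pi(\phi)$ is a CE of the restricted game. It must be the point mass at $s^*$. This proves (a) and, with \eqref{eq:opt}, proves (b) for CEs.

In a $\rho$-NE or a CCE, \eqref{eq:c} gives $M\,\E\Delta_i\le\E J_i\le\rho C$. Thus $C\sum_j\E\Delta_j\le N\rho/n$. By \eqref{eq:a}, for every $s\in S_i$,
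\[
\E J_i(\pi(\phi))\le\E J_i(\phi)+\frac{N\rho}n,\qquad
\E J_i(s,\phi_{-i})\le\E J_i\big(s,\pi(\phi)_{-i}\big)+\frac{N\rho}n.
\]
Choose an equilibrium of the given type in each $\mathsf G_n$, and divide these inequalities by $\tau_n$. Along any subsequence on which the law of $\pi(\phi)$ converges, its limit is an equilibrium of the same type in the finite game. The social cost of this limit is at most $\liminf\tau_n^{-1}\E\SC(\phi)$. Together with \eqref{eq:opt}, this proves (b).
\end{proof}

\begin{remark}[One-sided interactions]\label{rem:onesided}
Lemma~\ref{lem:real} does not use the symmetry of the zero pattern. If $\lambda_{ij}=0<\lambda_{ji}$, let vehicle $i$ choose $s\in\{0,1\}$, with $c_i=1-s$ and $c_{ij}=us$. Every equilibrium of each type has $s=1$ and social cost $\lambda_{ji}u$, whereas $s=0$ has social cost $1$. Letting $u\to\infty$ shows that all the worst-case values in Definition~\ref{def:pos} are infinite.
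\end{remark}

\subsection*{Proof of Theorem~\ref{thm:formula}}

If $\rho<\rho^\star$, Lemmas~\ref{lem:cycle} and~\ref{lem:real} give $\PoS_\rho(\Lambda)=\infty=\Gamma_\rho$. If $\rho\ge\rho^\star$, Proposition~\ref{prop:potential} gives $\PoS_\rho(\Lambda)\le\Gamma_\rho$. Conversely, Lemmas~\ref{lem:path} and~\ref{lem:real}, with $q\uparrow1/\rho$, give $\PoS_\rho(\Lambda)\ge\rho^{-|\omega|}G(\omega)$ for every simple walk. Since $\PoS_\rho(\Lambda)\ge1$ and simple walks suffice in \eqref{eq:Gamma}, equality follows. The lower bounds use only lane-changing games that have an NE. \qed

\subsection*{Proof of Theorem~\ref{thm:dichotomy}}

Under \eqref{eq:balance} we have $\theta_{ij}=p_i/p_j$, so \eqref{eq:gain} telescopes to
\[
G(\omega)=p_{i_1}\Big(\frac1{p_{i_k}}+\frac1{p_{i_{k+1}}}\Big).
\]
A walk can start at any vertex of a component and end with any edge of that component. Also, $\Gamma_1=\Gs$ by Proposition~\ref{prop:potential}, because one-step walks have gain above $1$. This proves \eqref{eq:kolm}. Every CE is a CCE, so Lemmas~\ref{lem:path} and~\ref{lem:real} give $\Gs\le\PoS_{\rm CE}(\Lambda)\le\PoS_1(\Lambda)=\Gamma_1$.

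If \eqref{eq:balance} has no positive solution, then $\rho^\star>1$. Part (ii) follows from Lemmas~\ref{lem:cycle} and~\ref{lem:real}, with $\rho=1$ and $B+1$ in place of $B$. \qed

\subsection*{Proof of Theorem~\ref{thm:cce}}

The lower bound follows from Lemmas~\ref{lem:path} and~\ref{lem:real}, with $\rho=1$ and $q\uparrow1$. We prove the upper bound in two steps. A \emph{mixed profile} is a product probability measure on $\Pi$. The decomposition \eqref{eq:cost} remains valid for mixed profiles.

\emph{Step 1: each vehicle moves at most once.}
Let $\mu^0,\dots,\mu^r$ be mixed profiles, and let $j_1,\dots,j_r$ be distinct vehicles. Suppose that $\mu^t$ differs from $\mu^{t-1}$ only in coordinate $j_t$, and that $J_{j_t}(\mu^t)\le J_{j_t}(\mu^{t-1})$. We claim that
\begin{equation}\label{eq:onepass}
\SC(\mu^r)\le\Gs\SC(\mu^0).
\end{equation}
Consider the walks $(i_1,\dots,i_{k+1})$ for which $i_1=j_t$ and $(i_1,\dots,i_k)$ is a subsequence of $(j_t,\dots,j_r)$. Let $P_t$ be the maximum of $1$ and their gains. These walks are simple, so $1\le P_t\le\Gs$. As in the proof of Proposition~\ref{prop:potential}, one-step walks and prepending give
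\begin{equation}\label{eq:P}
P_t\lambda_{j_tj}\ge\lambda_{j_tj}+\lambda_{jj_t}\quad(j\ne j_t),\qquad
P_t\lambda_{j_tj_u}\ge P_u\lambda_{j_uj_t}\quad(u>t).
\end{equation}

Define linear combinations $U_r,\dots,U_0$ of the $C_i$ and $\cK_{ij}$ as follows. Set $U_r=\SC$. To obtain $U_{t-1}$ from $U_t$, replace the sum of the terms involving $j_t$ by $P_tJ_{j_t}$.

In $U_t$, the coefficient of $C_{j_t}$ is $1$. The coefficient of $\cK_{j_tj}$ is $P_u\lambda_{j_uj_t}$ if $j=j_u$ for some $u>t$, and it is $\lambda_{j_tj}+\lambda_{jj_t}$ otherwise. By \eqref{eq:P}, the replacement decreases no coefficient, so $U_t\le U_{t-1}$. Moreover, $U_{t-1}-P_tJ_{j_t}$ does not depend on coordinate $j_t$. Hence
\[
U_t(\mu^t)\le U_{t-1}(\mu^t)\le U_{t-1}(\mu^{t-1}).
\]
It follows that $\SC(\mu^r)\le U_0(\mu^0)$. Each coefficient of $U_0$ is at most $\Gs$ times the corresponding coefficient of $\SC$, which proves \eqref{eq:onepass}.

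\emph{Step 2: separation.}
Let $\phi^{\rm opt}$ minimize $\SC$. Let $\mathcal M$ be the set of probability measures $\mu$ on $\Pi$ with $\SC(\mu)\le\Gs\SC^{\rm opt}$. It is nonempty, convex and weakly compact. For $\psi\in\Pi_i$, the regret
\[
\mathcal R_{i,\psi}(\mu)=\int\big(J_i(\phi)-J_i(\psi,\phi_{-i})\big)\dd\mu
\]
is affine and continuous in $\mu$.

Suppose $\mathcal M$ contains no CCE. By compactness, there is a finite set $\mathcal D$ of pairs $(i,\psi)$ such that each $\mu\in\mathcal M$ has positive regret for some pair in $\mathcal D$. The regret vectors of $\mathcal M$ form a compact convex subset of $\R^{\mathcal D}$ that misses $(-\infty,0]^{\mathcal D}$. Strict separation gives weights $y_{i,\psi}\ge0$ with
\begin{equation}\label{eq:separation}
\sum_{(i,\psi)\in\mathcal D}y_{i,\psi}\mathcal R_{i,\psi}(\mu)>0\qquad\text{for all }\mu\in\mathcal M.
\end{equation}
Put $y_i=\sum_\psi y_{i,\psi}$. When $y_i>0$, let $\nu_i$ be the mixed policy that gives $\psi$ probability $y_{i,\psi}/y_i$.

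Start from $\phi^{\rm opt}$. As long as some vehicle with $y_i>0$ strictly benefits from switching to $\nu_i$, let it switch. A vehicle that already uses $\nu_i$ never switches again. The process therefore stops at a mixed profile $\mu$, and $\mu\in\mathcal M$ by \eqref{eq:onepass}. At this profile, the left side of \eqref{eq:separation} is
\[
\sum_{i:\,y_i>0}y_i\big(J_i(\mu)-J_i(\nu_i,\mu_{-i})\big)\le0.
\]
This contradiction shows that $\mathcal M$ contains a CCE. \qed

\subsection*{Proof of Corollary~\ref{cor:kappa}}

A walk of length $k$ has gain at most $\kappa^{k-1}(1+\kappa)$, and a simple walk has $k\le N$. For the cyclic matrix, the walk $(1,2,3,\dots)$ attains this gain for every $k$, and it is simple for $k\le N$. Apply Theorems~\ref{thm:formula} and~\ref{thm:cce}. \qed

\subsection*{Proof of Proposition~\ref{prop:complexity}}

Start from $p\equiv1$ and update all coordinates simultaneously by
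\[
p_i\leftarrow\max\Big\{1,\ \rho^{-1}\max_{j\sim i}\max\{1+\theta_{ij},\theta_{ij}p_j\}\Big\}.
\]
This is the Bellman--Ford recursion. After $k$ rounds, $p_i$ equals the expression in \eqref{eq:Gamma} restricted to walks of length at most $k$. By Proposition~\ref{prop:potential}, either $p=p^\rho$ from round $N$ onward, or the iterates are unbounded and never stationary. Thus $N+1$ rounds of $O(N^2)$ operations suffice.

For hardness we reduce from the directed Hamiltonian path problem \cite{GJ}. Splitting every vertex into an entrance and an exit, joined by an arc, removes opposite arcs and preserves the answer. Next add a directed triangle, together with an arc from each old vertex to one fixed vertex of the triangle. The answer is again preserved, and every vertex now has an outgoing arc. Let $N$ be the number of vertices. For each arc $i\to j$ put $\lambda_{ij}=1$ and $\lambda_{ji}=2$, and set all other weights to zero. A simple walk has gain at least $3\cdot2^{N-1}$ exactly when it has length $N$ and follows the arcs. Such a walk exists if and only if there is a Hamiltonian path. \qed

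\subsection*{Proof of Theorem~\ref{thm:ring}}

We begin with an observation valid for any $C^1$ periodic kernel. Let $y_i=x_i-iL/3$, and let $z_i=L/3+y_{i+1}-y_i$ be the gap ahead of vehicle $i$. Then
\[
J_i=\int_0^T\big[\dot y_i^2+K(z_i)+(1+\delta)K(z_{i-1})\big]\dd t.
\]
With the other trajectories fixed, $J_i$ has a minimizer over $\{y_i\in H^1(0,T):y_i(0)=0\}$, by the direct method. Call any such minimizer a \emph{free best response}. It is $C^2$ and satisfies
\begin{equation}\label{eq:EL}
2\ddot y_i=(1+\delta)K'(z_{i-1})-K'(z_i),\qquad \dot y_i(T)=0.
\end{equation}
If $|\dot y_i|\le V$ and $|\ddot y_i|\le V$, it is generated by an admissible policy. Consequently, if at an NE vehicle $i$ has a free best response obeying these bounds, then its equilibrium trajectory is itself a free best response and satisfies \eqref{eq:EL}.

\emph{Step 1: the optimum and a candidate equilibrium.}
Write \eqref{eq:chord} as $K=1/D$, where $D(z)=1+2R^2(1-\cos(z/R))$. Then
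\[
K(L/3)=\frac1{1+3R^2},\qquad K'(L/3)=-\frac{\sqrt3R}{(1+3R^2)^2}.
\]
The squared distances between three points on the circle sum to at most $9R^2$. Since $u\mapsto1/(1+u)$ is convex and decreasing, $\sum_iK(z_i)\ge3K(L/3)$. Thus $y\equiv0$ is optimal, and $\SC^{\rm opt}=3(2+\delta)TK(L/3)$.

Define $\bar y$ by $\bar y(0)=0$ and $\dot{\bar y}(t)=\frac\delta2|K'(L/3)|(T-t)$. The profile $y_1=y_2=y_3=\bar y$ solves \eqref{eq:EL} and is admissible for large $R$. Its social cost is
\[
\SC^{\rm opt}+\tfrac14\delta^2K'(L/3)^2T^3.
\]
This gives the ratio stated in the theorem. It is also bounded by a constant $B=B(\delta,\tau)$ for $R\ge1$. It remains to show that this profile is an NE, and that every NE of social cost at most $B$ has the same trajectories.

\emph{Step 2: bounded cost keeps the vehicles apart.}
Suppose $J_i\le B$ and $\int\dot y_j^2\dd t\le B$ for $j\ne i$. For $z\in\{z_i,z_{i-1}\}$ we have $\int K(z)\dd t\le B$ and $\int\dot z^2\dd t\le4B$. Hence $\int\sqrt{K(z)}\,|\dot z|\dd t\le2B$. Since $D(z)\le1+\dist(z,L\Z)^2$,
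\[
\arsinh\big(\dist(z(t),L\Z)\big)\ge\arsinh(L/3)-2B\qquad\text{for all }t.
\]
For large $R$, it follows that $z$ stays in $I=[e^{-2B}R,\,L-e^{-2B}R]$. On $I$ we have $D\ge cR^2$ for some $c=c(B)>0$, so $|K'|\le2R/D^2=O(R^{-3})$. Furthermore,
\[
D^3K''=2(D')^2-DD''=2(D-1)\big(2+\cos(z/R)\big)-2\cos(z/R)\ge2(D-2).
\]
Thus $K$ is convex on $I$ for large $R$.

\emph{Step 3: the candidate is an NE.}
By Step 2, a profitable deviation of vehicle $i$ would keep both of its gaps in $I$. The trajectories with this property form a convex set on which $J_i$ is convex. Since $\bar y$ is a critical point of $J_i$, it minimizes $J_i$ on that set. No profitable deviation exists.

\emph{Step 4: there is no cheaper NE.}
Consider an NE with $\SC\le B$. Step 2 applies to its trajectories and to each free best response. By \eqref{eq:EL}, a free best response satisfies $|\ddot y_i|=O(R^{-3})$ and $|\dot y_i|=O(R^{-1})$, so it is admissible for large $R$. The equilibrium therefore satisfies \eqref{eq:EL} for all $i$.

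Set $e_i=y_i-\bar y$. Convexity of $K$ on $I$ gives functions $\zeta_i(t)\ge0$ such that
\[
2\ddot e_i=(1+\delta)\zeta_{i-1}(e_i-e_{i-1})+\zeta_i(e_i-e_{i+1}),\qquad e_i(0)=\dot e_i(T)=0.
\]
For $\epsilon>0$, maximize $e_i(t)+\epsilon(T+1-t)^2$ over $i$ and $t\in[0,T]$. The maximum is not at $t=T$, where the derivative is negative. It is not at an interior time either, since there $e_i\ge e_j$ for all $j$ and the second derivative would be positive. It is therefore at $t=0$. Letting $\epsilon\to0$ gives $e_i\le0$. The same argument applies to $-e$, so $e=0$. \qed

\subsection*{Proof of Theorem~\ref{thm:additive}}

Choose a $C^1$ function $\psi:\R\to[0,1]$ with $0\le\psi'\le1/\delta$ that is constant on $(-\infty,-1]$ and on $[1,\infty)$, is convex on $(-\infty,3\delta/4]$, and satisfies
\[
\psi(u)=\varepsilon+u/\delta\qquad\text{for }0\le u\le3\delta/4.
\]
For $u\le0$ one can take $\psi(u)=(u+2\varepsilon\delta)_+^2/(4\varepsilon\delta^2)$. Set $K(z)=\psi(6-\dist(z,18\Z))$. Then $\alpha\le2\delta$.

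We keep the notation of the preceding proof. Whenever all $|y_j|\le1$, we have $K(z_i)=\psi(y_i-y_{i+1})$ and $K'(z_i)=-\psi'(y_i-y_{i+1})$. The profile $y\equiv0$ gives $\SC^{\rm opt}\le3(2+\delta)\varepsilon\le9\varepsilon$. At every time some pair of vehicles is within distance $6$, so $\SC^{\rm opt}\ge2\varepsilon$.

\emph{An NE exists.}
Let all vehicles follow $\bar y$, where $\bar y(0)=0$ and $\dot{\bar y}=(1-t)/2$. Then $0\le\bar y\le1/4$, and each vehicle pays $1/12+(2+\delta)\varepsilon<0.16$. A profitable deviation $\bar y+e$ has control cost below $0.16$. By the Cauchy--Schwarz inequality, $|\bar y+e|\le0.4$, so $e\ge-0.65$. Since $2\int\dot{\bar y}\dot e\dd t=\int e\dd t$, the deviation changes the cost by
\[
\int_0^1\dot e^2\dd t+\int_0^1\big[e+\psi(e)+(1+\delta)\psi(-e)-(2+\delta)\varepsilon\big]\dd t.
\]
If $|e|\le3\delta/4$, convexity gives $\psi(\pm e)\ge\varepsilon\pm e/\delta$, and the bracket is nonnegative. Otherwise the bracket is at least $-0.65+0.75-2\varepsilon>0$. Hence no deviation is profitable.

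\emph{Every NE is costly.}
By \eqref{eq:EL}, every free best response satisfies $|\ddot y_i|\le V$ and $|\dot y_i|\le V$. Every NE therefore satisfies \eqref{eq:EL}. Suppose an NE has $\SC\le1/40$, so that all $|y_j|\le1$. Let
\[
u(t)=\max_i\big(y_i(t)-y_{i+1}(t)\big)\ge0,\qquad E=\{t\in[0,1]:u(t)>3\delta/4\}.
\]
Then $\SC\ge\frac32|E|$, so $|E|\le1/60$. Outside $E$ we have $\sum_i\psi'(y_i-y_{i+1})\ge1/\delta$. Summing \eqref{eq:EL} over $i$ and integrating gives
\[
\sum_i\dot y_i(t)=\frac\delta2\int_t^1\sum_i\psi'(y_i-y_{i+1})\dd s\ge\frac12\big(1-t-|E|\big)_+.
\]
Consequently,
\[
\SC\ge\frac13\int_0^1\Big(\sum_i\dot y_i\Big)^2\dd t\ge\frac{(59/60)^3}{36}>\frac1{40},
\]
which is a contradiction. \qed

\section{Conclusions and Future Work}\label{sec:end}

For nonnegative costs, compact policy sets and mutual interactions, the worst-case price of stability of a vehicle game is determined by the gains of walks in its interaction graph. Exact Nash and correlated equilibria admit a finite guarantee precisely under the Kolmogorov condition. Small asymmetry does give a finite guarantee if vehicles tolerate a comparable relative regret, or if they commit to a coordinator in advance.

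Several questions remain. The cycle game shows that inefficiency can grow exponentially with the number of routes per vehicle, and we do not know the exact worst case when that number is fixed. Our lower bounds use deterministic dynamics, so they leave open what a fixed amount of independent noise can guarantee. We have also not determined the exact values for approximate mixed or correlated equilibria.

\end{document}
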